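# A Short Proof That Bernstein's and the Strong Central Condition Are Equivalent for Unbounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Pérez Ortiz [2018] proved that Bernstein's condition and the strong central condition are equivalent for excess losses that have uniformly exponential left tails and satisfy a moment condition. His proof uses a separate estimate for each implication. We obtain both implications, under the same hypotheses, from one scalar inequality and one application of Hölder's inequality. The same estimate gives his bound on the expected excess loss under a strictly weaker assumption.

## Contents

1. Introduction
2. Basic Theory
3. Relation Among Conditions
4. Conclusion

## 1. Introduction

A learning algorithm can converge quickly when a bad hypothesis is unlikely to look good on the data. Two standard conditions express this in terms of the excess loss $\varepsilon(h)$, the loss of a hypothesis $h$ minus that of the best one. *Bernstein's condition* [Bartlett and Mendelson, 2006] bounds the second moment of $\varepsilon(h)$ by a multiple of its mean. The *strong central condition* [Van Erven et al., 2015] asks that $\mathrm{e}^{-\eta\varepsilon(h)}$ have mean at most one for some fixed $\eta>0$.

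For bounded losses the two are equivalent [Van Erven et al., 2015, Theorem 5.4]. For unbounded losses neither implies the other. The main theorem of Pérez Ortiz [2018, Theorem 4.2.3] restores the equivalence under a left tail condition and a moment condition. That theorem is the subject of this work, and its original proof is the simplest earlier one known to us.

Later, Grünwald et al. [2023, Theorem 24] related the two kinds of conditions under a squared version of the witness condition of Grünwald and Mehta [2020]. Their equivalence is stated for half-open ranges of Bernstein exponents, whereas the theorem considered here concerns the endpoint exponent one. We neither use nor reprove their result.

This work makes two contributions.

1. We prove the equivalence at full strength from a single estimate (Theorem 3.1.1). The truncation argument that takes up most of the original proof is no longer needed. We use only Taylor's theorem for the exponential function and the inequalities of Hölder and Jensen.

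2. We deduce the other principal result of Pérez Ortiz [2018, Theorem 4.2.4], a bound on the expected excess loss, in one line and under a strictly weaker assumption (Corollary 3.2.1).

The ingredients have earlier sources. For bounded variables, two-sided second-order bounds on exponential moments are the known route to the equivalence [Van Erven et al., 2015]; see also the "Bernstein sandwich" used by Koolen et al. [2016, Appendix B]. Bounding a Taylor remainder by the smaller of a quadratic and a cubic is the classical device behind the central limit theorems of Lindeberg and Lyapunov [see Billingsley, 1995, Sections 26–27]. Pérez Ortiz [2018] already used Hölder's inequality to separate a power of the excess loss from its exponential. The observation made here is that applying it to the *absolute error* of the quadratic approximation settles both implications at once.

**Chapter 2** fixes the notation and states the conditions. **Chapter 3** contains the proof, a comparison with the original, and the bound on the expected excess loss. **Chapter 4** concludes.

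## 2. Basic Theory

### 2.1. Excess Losses

Let $Z$ have distribution $\mathbb{P}$, and write $\mathbb{P}[\,\cdot\,]$ for expectation. Let $\ell(h,Z)$ be the loss of a hypothesis $h$ from a class $\mathcal{H}$, and let $h^*\in\mathcal{H}$ minimize the expected loss. The excess loss, its expectation and its *annealed expectation* at $\eta>0$ are

$$\varepsilon(h)=\ell(h,Z)-\ell(h^*,Z),\qquad E(h)=\mathbb{P}[\varepsilon(h)]\ge0,\qquad A_\eta(h)=-\frac1\eta\log\mathbb{P}[\mathrm{e}^{-\eta\varepsilon(h)}].$$

We write $y_-=\max\{-y,0\}$.

### 2.2. The Conditions

In each condition the constants are positive and finite, and the inequalities must hold for all $h\in\mathcal{H}$ with the same constants. The first two conditions are the ones to be compared.

**Condition 1** (Bernstein's Condition). For some $B$,

$$\mathbb{P}[\varepsilon^2(h)]\le B\,E(h).$$

**Condition 2** (Strong Central Condition). For some $\eta_1$,

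$$\mathbb{P}[\mathrm{e}^{-\eta_1\varepsilon(h)}]\le1.$$

The next two take the place of boundedness.

**Condition 3** (Exponential Left Tails). For some $a$ and $M$,

$$\mathbb{P}[\mathrm{e}^{-a\varepsilon(h)}]\le M.$$

**Condition 4** (Moment Condition). For some $r>1$, $K$ and $V$,

$$\mathbb{P}[|\varepsilon(h)|^{2r}]^{1/r}\le K\,\mathbb{P}[\varepsilon^2(h)]\qquad\text{and}\qquad\mathbb{P}[\varepsilon^2(h)]\le V.$$

*Remark 2.2.1.* Conditions 3 and 4 are assumption (4.1) and Condition 4 of Pérez Ortiz [2018], with the constants named and the denominator cleared. In particular, $r$ may be arbitrarily close to one, so third moments need not exist.

## 3. Relation Among Conditions

### 3.1. Strong Central and Bernstein's Conditions

We show that, for small $\eta$ and uniformly in $h$, the error in the second-order expansion of $\mathbb{P}[\mathrm{e}^{-\eta\varepsilon(h)}]$ is at most half of the second-order term.

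**Theorem 3.1.1** (Pérez Ortiz [2018, Theorem 4.2.3]). *Under Conditions 3 and 4, Condition 1 holds if and only if Condition 2 holds.*

*Proof.* Put $\delta=1-1/r\in(0,1)$. For every real $y$,

$$\left|\mathrm{e}^{-y}-1+y-\tfrac12y^2\right|\le\min\{y^2,|y|^3\}\,\mathrm{e}^{y_-}\le|y|^{2+\delta}\,\mathrm{e}^{y_-}.\tag{3.1}$$

Indeed, by Taylor's theorem the expression inside the first absolute value equals both $\frac12y^2(\mathrm{e}^{-s}-1)$ and $-\frac16y^3\mathrm{e}^{-t}$ for some $s,t$ between $0$ and $y$, and the numbers $1,\mathrm{e}^{-s},\mathrm{e}^{-t}$ all lie in $(0,\mathrm{e}^{y_-}]$.

Let $X=\varepsilon(h)$ and $0<\eta\le a\delta/2$, so that $\mathrm{e}^{2\eta X_-/\delta}\le1+\mathrm{e}^{-aX}$. Take $y=\eta X$ in (3.1) and use Hölder's inequality with $\frac1r+\frac\delta2+\frac\delta2=1$:

$$
\begin{aligned}
\left|\mathbb{P}[\mathrm{e}^{-\eta X}]-1+\eta E(h)-\tfrac12\eta^2\mathbb{P}[X^2]\right|
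&\le\eta^{2+\delta}\,\mathbb{P}\big[X^2\cdot|X|^\delta\cdot\mathrm{e}^{\eta X_-}\big]\\
&\le\eta^{2+\delta}\,\mathbb{P}[|X|^{2r}]^{1/r}\cdot\mathbb{P}[X^2]^{\delta/2}\cdot\mathbb{P}[\mathrm{e}^{2\eta X_-/\delta}]^{\delta/2}\\
&\le\eta^{2+\delta}\,K\,\mathbb{P}[X^2]\cdot V^{\delta/2}\cdot(1+M)^{\delta/2}.
\end{aligned}
$$

Since $\delta>0$, there is an $\eta_0\in(0,a\delta/2]$, independent of $h$, such that the last line is at most $\frac14\eta^2\mathbb{P}[X^2]$ whenever $0<\eta\le\eta_0$. For these $\eta$ and all $h$,

$$\tfrac14\eta^2\,\mathbb{P}[X^2]\;\le\;\mathbb{P}[\mathrm{e}^{-\eta X}]-1+\eta E(h)\;\le\;\tfrac34\eta^2\,\mathbb{P}[X^2].\tag{3.2}$$

If Condition 1 holds, take $\eta=\min\{\eta_0,1/B\}$. The right side of (3.2) is then at most $\eta E(h)$, so $\mathbb{P}[\mathrm{e}^{-\eta X}]\le1$.

If Condition 2 holds, take $\eta=\min\{\eta_0,\eta_1\}$. By Jensen's inequality $\mathbb{P}[\mathrm{e}^{-\eta X}]\le\mathbb{P}[\mathrm{e}^{-\eta_1X}]^{\eta/\eta_1}\le1$, so the left side of (3.2) gives $\mathbb{P}[X^2]\le(4/\eta)E(h)$. □

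*Remark 3.1.2.* All constants are explicit, since one may take

$$\eta_0=\min\left\{\frac{a\delta}{2},\ \frac{1}{(4K)^{1/\delta}\sqrt{V(1+M)}}\right\}.$$

*Remark 3.1.3* (Comparison with the Original Proof). Pérez Ortiz [2018] expands the moment generating function with a mean value remainder. This produces the tilted moment $\mathbb{P}[X^2\mathrm{e}^{-\eta^*X}]$ at a point $\eta^*$ that depends on $h$. For one implication he bounds it from above by Hölder's inequality, a step comparable to our estimate.

For the other implication he needs a lower bound, which takes a second and longer argument. He truncates $X$, applies Hölder's inequality again to the discarded tail, and bounds the probability of that tail by Markov's inequality. He then tunes the truncation level so that a fixed fraction of the second moment survives.

The proof above omits this second argument entirely, because a bound on an absolute error is already two-sided. It also avoids differentiating under the expectation. The three inequalities in Conditions 3 and 4 are used once each, one for each Hölder factor.

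### 3.2. Expected Excess Loss Bound and Vapnik's Condition

PAC-Bayesian inequalities control the annealed expectation $A_\eta(h)$, so excess risk bounds require an upper bound on $E(h)$ in terms of $A_\eta(h)$ [see Grünwald and Mehta, 2020]. Inequality (3.2) gives one whose leading factor tends to one as $\eta\downarrow0$.

**Corollary 3.2.1.** *Assume Conditions 3 and 4, and either Condition 1 or Condition 2. Then there is an $\bar\eta>0$ such that for all $h\in\mathcal{H}$ and $0<\eta<\bar\eta$,*

$$E(h)\le\frac{A_\eta(h)}{1-\eta/\bar\eta}.$$

*Proof.* By Theorem 3.1.1, Condition 1 holds in either case. Put $\bar\eta=\min\{\eta_0,1/B\}$. From $\log x\le x-1$ and (3.2),

$$A_\eta(h)\ge\frac{1-\mathbb{P}[\mathrm{e}^{-\eta\varepsilon(h)}]}{\eta}\ge\left(1-\tfrac34\eta B\right)E(h)\ge(1-\eta/\bar\eta)\,E(h).\qquad\square$$

Pérez Ortiz [2018, Theorem 4.2.4] derives this bound from Condition 3 and the following condition, which he attributes to Vapnik [1998].

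**Condition 5** (Vapnik's Condition). For some $r>1$, $\tau$ and $D$, and all $h\in\mathcal{H}$,

$$\mathbb{P}[|\varepsilon(h)|^{2r}]^{1/(2r)}\le\tau E(h)\qquad\text{and}\qquad E(h)\le D.$$

*Remark 3.2.2.* His result is a special case of Corollary 3.2.1. Under Condition 5, Jensen's inequality gives

$$\mathbb{P}[\varepsilon^2(h)]\le\mathbb{P}[|\varepsilon(h)|^{2r}]^{1/r}\le\tau^2E(h)^2\le\tau^2\min\{\mathbb{P}[\varepsilon^2(h)],\,D\,E(h)\}.$$

Hence Conditions 1 and 4 hold with $B=\tau^2D$, $K=\tau^2$ and $V=\tau^2D^2$.

The next example shows that the corollary is strictly more general.

**Counterexample 3.2.3.** Conditions 1–4 together do not imply Condition 5. Let $\mathcal{H}=[0,1]$, let $Z$ be standard normal, and let $\ell(h,Z)=h^2+hZ$. Then $h^*=0$, $\varepsilon(h)=h^2+hZ$ and $E(h)=h^2$. Moreover,

$$\mathbb{P}[\mathrm{e}^{-2\varepsilon(h)}]=1,\qquad\mathbb{P}[\varepsilon^2(h)]=h^4+h^2\le2E(h)\le2,$$

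$$\mathbb{P}[\varepsilon^4(h)]=h^8+6h^6+3h^4\le3\,\mathbb{P}[\varepsilon^2(h)]^2.$$

Thus Conditions 1–4 hold. However, for every $r>1$ and $h>0$,

$$\frac{\mathbb{P}[|\varepsilon(h)|^{2r}]^{1/(2r)}}{E(h)}\ge\frac{\mathbb{P}[\varepsilon^2(h)]^{1/2}}{h^2}\ge\frac1h,$$

which is unbounded as $h\downarrow0$.

*Remark 3.2.4.* Just before introducing Condition 5, Pérez Ortiz [2018] asserts that it follows from Conditions 1 and 4. Counterexample 3.2.3 shows that this assertion is incorrect. Corollary 3.2.1 shows that the bound he wanted to draw from it holds nonetheless.

## 4. Conclusion

Under Conditions 3 and 4, the quantity $\mathbb{P}[\mathrm{e}^{-\eta\varepsilon(h)}]-1+\eta E(h)$ is comparable to $\eta^2\mathbb{P}[\varepsilon^2(h)]$ for small $\eta$, uniformly over the class. The strong central condition says that, for some small $\eta$, the first of these is at most $\eta E(h)$. Bernstein's condition says the same of the second. One estimate therefore gives their equivalence, and it also gives the bound on the expected excess loss.

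**Open Question.** Our argument needs a moment of order greater than two. Is there a comparably short proof of the theorem of Grünwald et al. [2023], which controls the right tail only through second moments?

## Bibliography

Peter L. Bartlett and Shahar Mendelson. Empirical minimization. *Probability Theory and Related Fields*, 135(3):311–334, 2006.

Patrick Billingsley. *Probability and Measure*. Wiley, New York, third edition, 1995.

Peter D. Grünwald and Nishant A. Mehta. Fast rates for general unbounded loss functions: From ERM to generalized Bayes. *Journal of Machine Learning Research*, 21:1–80, 2020. arXiv:1605.00252.

Peter D. Grünwald, Muriel F. Pérez-Ortiz, and Zakaria Mhammedi. Exponential stochastic inequality. arXiv:2304.14217, 2023.

Wouter M. Koolen, Peter Grünwald, and Tim van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. In *Advances in Neural Information Processing Systems 29*, 2016. arXiv:1605.06439.

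Muriel Felipe Pérez Ortiz. *Fast Rate Conditions in Statistical Learning*. Master's thesis, University of Amsterdam, 2018.

Tim Van Erven, Peter D. Grünwald, Nishant A. Mehta, Mark D. Reid, and Robert C. Williamson. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16:1793–1861, 2015. arXiv:1507.02592.

Vladimir Vapnik. *Statistical Learning Theory*. Wiley, New York, 1998.
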